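# ESTIMATED SAMPLING DISTRIBUTIONS: A TESTING PROOF OF BERAN'S MINIMAX THEOREM

Claude

*Autonomous unpublished manuscript*

Let $H_n(x,F)$ be the d.f. of $n^{1/2}\{\hat T_n-T_n(F)\}$, where $\hat T_n$ is computed from $n$ independent observations with d.f. $F$. Assuming a locally uniform Edgeworth expansion with smooth coefficients, Beran (1982) found an asymptotic minimax bound for estimating a smoothed version of $H_n(x,F)$ under monotone loss. He showed that the bootstrap attains the bound when the loss is bounded. This paper gives a short, self-contained proof. The central limit theorem which yields the risk of the bootstrap also yields the error of the best test between two exponential tilts of $F$. Averaging these errors, by the Ziv–Zakai method, produces the exact bound. Local asymptotic normality, Hájek's theorem and Anderson's lemma are not used. Beran gives two inequivalent formulas for the smoothing; both are treated, each with its own form of the Edgeworth assumption and its own constant. When the limiting variance vanishes, attainment requires the loss to be continuous at zero.

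*AMS subject classification.* Primary 62G05; secondary 62C20, 62E20.

*Key words and phrases.* Bootstrap, asymptotic minimax, exponential tilt, Ziv–Zakai bound.

## 1. Introduction

Suppose $X_1,\dots,X_n$ are drawn independently from an unknown d.f. $F$, and let $\hat F_n$ be their empirical d.f. Given a real statistic $\hat T_n$ and a centering functional $T_n(F)$, write $H_n(x,F)$ for the d.f. of $n^{1/2}\{\hat T_n-T_n(F)\}$. Efron's (1979) bootstrap estimates this function by $H_n(x,\hat F_n)$. Theorems 1 and 2 of Beran (1982) show that, under an Edgeworth assumption, no other estimate has asymptotically smaller maximum risk on balls of radius $cn^{-1/2}$ about $F$, as $c\to\infty$.

The hard half of this result is the lower bound. Beran represents the sup-norm by countably many linear functionals, regularizes the loss, and expands a log-likelihood ratio. He then invokes a version of Hájek's (1972) asymptotic minimax theorem, which rests on Anderson's (1955) lemma.

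Several proofs of such minimax theorems are available. Beran (1980) gives an elementary argument, and van der Vaart (1998, Chapter 8) proceeds through limit experiments. Klaassen (1989) derives a one-dimensional theorem from his spread inequality. The van Trees inequality gives a short proof for quadratic loss (Gill and Levit, 1995; Gassiat and Stoltz, 2024), but that proof does not cover the bounded losses needed here. Two-point tests are simpler still, but lose the constant. For exponential families, Merhav (2024, Example 6) evaluates the best test by the central limit theorem and obtains about one third of the correct quadratic risk.

Two questions arise:

(a) Can two-point tests give Beran's exact bound for every monotone loss?

(b) Can the limit theorem needed for the bootstrap also do the work in the lower bound?

Section 2 answers both affirmatively. In an exponential tilt of $F$, the best tests are thresholds on the same sample average that governs the bootstrap. Their errors are therefore known without any expansion of the likelihood. Averaging over the position of the two hypotheses recovers the full constant, and also gives an explicit bound for each finite $c$. Section 3 derives from the Edgeworth assumption the one expansion used in Section 2. The only substantial results quoted are the Lindeberg central limit theorem and the Dvoretzky–Kiefer–Wolfowitz inequality.

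The averaging device is not new. It goes back to Kotelnikov (1959) and Ziv and Zakai (1969), and the form used here is that of Bellini and Tartara (1974) and Chazan, Zakai and Ziv (1975). For general losses see Bell et al. (1997) and Tsang (2023). Jeong, Dytso and Cardone (2024) prove its sharpness for quadratic loss under small Gaussian noise. Exponential tilting is also standard. The contribution of this paper is to combine the two into a direct proof of Beran's theorem.

Two points in the original statement need care. First, Beran's formulas (2.2) and (2.6) for the smoothed sampling distribution disagree, because convolution does not commute with a change of scale. We prove the theorem for each. With his (2.6), the assumption and the constant are the printed ones. With his (2.2), the kernel in the assumption must be rescaled and the constant changes. Second, attainment can fail if the limiting variance is zero and the loss jumps at zero; see Remark (d).

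## 2. Asymptotically minimax estimates

### 2.1 *The assumption and the risk*

Let $\|\cdot\|$ be the sup-norm, and let $\langle h,f\rangle=\int hf\,d\mu$ for a sigma-finite measure $\mu$ on the line. Let $\mathscr F$ be a set of d.f.'s. Write $B_n(F,c)$ for the set of all d.f.'s $G$ with $\|G-F\|\le cn^{-1/2}$, and $\sup_{n,F,c}$ for the supremum over $G$ in this ball. A limit holds uniformly over these balls exactly when it holds along every sequence $G_n\in B_n(F,c)$.

Let $\Phi$ and $\varphi$ be the standard normal d.f. and density, and put $t(x)=(x^2-1)\varphi(x)/6$. Fix a symmetric probability density $v$, and let $\Phi_v,\varphi_v,t_v$ denote convolutions with $v$. As in Beran's proof, we take $x\varphi_v(x)$ to vanish at infinity. This holds for his triangular kernel, and for any kernel of compact support.

Given functionals $m_n(G)$ and $s_n(G)>0$, let $J_n(x,G)$ be the d.f. of $n^{1/2}\{\hat T_n-m_n(G)\}/s_n(G)$ under $G$. The function to be estimated is

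$$H_{n,v}(x,G)=\int H_n(x-\lambda y,G)\,v(y)\,dy, \tag{2.1}$$

where either $\lambda=s_n(G)$ (case I) or $\lambda=1$ (case II). These cases are Beran's (2.6) and (2.2), respectively. On the scale of $J_n$, the smoothing kernel is $v_G=v$ in case I and $v_G(y)=s_n(G)\,v(s_n(G)y)$ in case II.

**ASSUMPTION 1.** There are functionals $k$ and $b$ such that, for every $F$ in $\mathscr F$ and every $c>0$:

(a) $\sup_{n,F,c}\big\|\,[n^{1/2}\{J_n(\cdot,G)-\Phi\}+k(G)t]*v_G\big\|\to0$.

(b) $\sup_{n,F,c}\big|n\{m_n(G)-T_n(G)\}-b(G)\big|\to0$.

(c) $s_n(F)\to s(F)>0$, and for some $s'_F$ in $L^1(\mu)$,
$$\sup\nolimits_{n,F,c}\,n^{1/2}\big|s_n(G)-s_n(F)-\langle s'_F,G-F\rangle\big|\to0.$$

(d) $k$ and $b$ are sup-norm continuous at $F$.

In case I this is Beran's Assumption 1. Put $h_F=-s'_F/s^2(F)$ and

$$w_F(x)=\begin{cases}x\varphi_v(x/s(F))&\text{in case I},\\[2pt] \int (x-y)\,\varphi((x-y)/s(F))\,v(y)\,dy&\text{in case II}.\end{cases}$$

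In both cases $w_F$ is continuous and odd, and vanishes at infinity. Let

$$\tilde H_n(x,G)=\Phi\Big(\frac{x}{s_n(G)}\Big)-n^{-1/2}\Big\{k(G)\,t\Big(\frac{x}{s_n(G)}\Big)+\frac{b(G)}{s_n(G)}\,\varphi\Big(\frac{x}{s_n(G)}\Big)\Big\}$$

be the Edgeworth approximation, and let $\tilde H_{n,v}$ be its smoothing as in (2.1). Assumption 1 is used only through the following expansion, proved in Section 3. For $K_n=H_{n,v}$ and for $K_n=\tilde H_{n,v}$,

$$\sup\nolimits_{n,F,c}\,n^{1/2}\big\|K_n(\cdot,G)-H_{n,v}(\cdot,F)-\langle h_F,G-F\rangle w_F\big\|\to0. \tag{2.2}$$

Define

$$h_{F,0}(x)=\int_{[x,\infty)}h_F\,d\mu-\langle h_F,F\rangle,\qquad \sigma^2=\int h_{F,0}^2\,dF,\qquad a=\sigma\|w_F\|.$$

The function $h_{F,0}$ is bounded, and Fubini's theorem gives $\langle h_F,G-F\rangle=\int h_{F,0}\,dG$ for every $G$. The variance of $h_{F,0}(X_1)$ under $G$ is

$$\iint\{G(\min(x,y))-G(x)G(y)\}\,h_F(x)h_F(y)\,d\mu(x)\,d\mu(y),$$

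which tends to $\sigma^2$ as $\|G-F\|\to0$. The Lindeberg theorem for uniformly bounded summands now shows that, under every sequence $G_n\in B_n(F,c)$,

$$n^{1/2}\langle h_F,\hat F_n-G_n\rangle=n^{-1/2}\sum_{i=1}^n\Big\{h_{F,0}(X_i)-\int h_{F,0}\,dG_n\Big\}\ \Rightarrow\ \sigma Z, \tag{2.3}$$

where $Z$ is standard normal.

An estimate $\hat H_{n,v}$ may be any real function on the line computed measurably from the sample. In particular, it may be the convolution of $v$ with any estimate of $H_n$. For nondecreasing $u:[0,\infty)\to[0,\infty)$, put

$$R_n(\hat H_{n,v},G)=E_G\,u\big(n^{1/2}\|\hat H_{n,v}-H_{n,v}(\cdot,G)\|\big),\qquad R_0(F)=E\,u(a|Z|).$$

### 2.2 *The lower bound*

**THEOREM 1.** *Let Assumption 1 hold, and let $U$ be uniform on $(0,1)$ and independent of $Z$. For every $F$ in $\mathscr F$ and every $c>0$,*

$$\liminf_{n\to\infty}\ \inf_{\hat H_{n,v}}\ \sup\nolimits_{n,F,c}R_n(\hat H_{n,v},G)\ \ge\ E\,u\big(a\min(|Z|,cU)\big). \tag{2.4}$$

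*Consequently,*

$$\lim_{c\to\infty}\liminf_{n\to\infty}\ \inf_{\hat H_{n,v}}\ \sup\nolimits_{n,F,c}R_n(\hat H_{n,v},G)\ \ge\ R_0(F). \tag{2.5}$$

**PROOF.** Assume $a>0$, since otherwise both bounds equal $u(0)$. Fix $c$ and an arbitrary sequence of estimates.

*Tilting.* Put $e=h_{F,0}/\sigma$ and $S_n=n^{-1/2}\sum_i e(X_i)$. For $|\theta|\le c$, define $G_{n,\theta}$ by

$$\frac{dG_{n,\theta}}{dF}=\frac{\exp(n^{-1/2}\theta e)}{\int\exp(n^{-1/2}\theta e)\,dF}=1+n^{-1/2}\theta e+O(n^{-1}),$$

and write $P_\theta$, $E_\theta$ for sampling from $G_{n,\theta}$. The remainder is uniform because $e$ is bounded. Since $\int e\,dF=0$ and $\int e^2\,dF=1$, we have, uniformly in $\theta$,

$$n^{1/2}\|G_{n,\theta}-F\|\le \tfrac12|\theta|+o(1),\qquad E_\theta S_n=\sigma^{-1}n^{1/2}\langle h_F,G_{n,\theta}-F\rangle=\theta+o(1).$$

So for large $n$ all the $G_{n,\theta}$ lie in $B_n(F,c)$. By (2.3), $S_n\Rightarrow\theta+Z$ under $P_\theta$. The d.f.'s converge uniformly, because the limit is continuous.

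Choose $x_0$ with $w_F(x_0)=\|w_F\|$, and put

$$Y_n=a^{-1}n^{1/2}\{\hat H_{n,v}(x_0)-H_{n,v}(x_0,F)\}.$$

Evaluating (2.2) at $x_0$ gives constants $\varepsilon_n\to0$ such that, for all $|\theta|\le c$,

$$n^{1/2}\|\hat H_{n,v}-H_{n,v}(\cdot,G_{n,\theta})\|\ \ge\ a\,(|Y_n-\theta|-\varepsilon_n)^+. \tag{2.6}$$

*Testing.* Fix $0<r<c$ and $-c\le\theta\le c-2r$. Among all events $A$, the sum $P_\theta(A^c)+P_{\theta+2r}(A)$ is smallest when $A=\{dP_{\theta+2r}/dP_\theta\le1\}$. This likelihood ratio is a constant multiple of $\exp(2rS_n)$, so the minimizing event has the form $\{S_n\le z_n\}$. Comparing it with $A=\{Y_n\le\theta+r\}$ gives

$$\begin{aligned}
P_\theta(Y_n>\theta+r)+P_{\theta+2r}(Y_n\le\theta+r)
&\ge P_\theta(S_n>z_n)+P_{\theta+2r}(S_n\le z_n)\\
&=1-\{\Phi(z_n-\theta)-\Phi(z_n-\theta-2r)\}+o(1)\\
&\ge P(|Z|>r)+o(1).
\end{aligned} \tag{2.7}$$

The last step holds because $\Phi(z+r)-\Phi(z-r)$ is largest at $z=0$, as its derivative shows.

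*Averaging.* Draw $\Theta$ uniformly from $[-c,c]$, and then draw the sample from $G_{n,\Theta}$. Integrate (2.7) over $-c\le\theta\le c-2r$ and divide by $2c$. The first term on the left contributes at most $P(Y_n-\Theta>r)$. After the substitution $\theta'=\theta+2r$, the second contributes at most $P(Y_n-\Theta\le-r)$. With $M=\min(|Z|,cU)$, Fatou's lemma yields

$$\liminf_{n}P(|Y_n-\Theta|\ge r)\ \ge\ (1-r/c)\,P(|Z|>r)=P(M>r). \tag{2.8}$$

The inequality between the two ends of (2.8) is trivial for $r\ge c$.

Put $D_n=(|Y_n-\Theta|-\varepsilon_n)^+$. Letting $r$ decrease to $\rho\ge0$ in (2.8), and noting that $M$ has no atoms, we get $\liminf_n P(D_n>\rho)\ge P(M\ge\rho)$. Each set $\{\rho\ge0:u(a\rho)>y\}$ is empty or a half-line. A second use of Fatou's lemma therefore gives

$$\liminf_n E\,u(aD_n)=\liminf_n\int_0^\infty P\{u(aD_n)>y\}\,dy\ \ge\ \int_0^\infty P\{u(aM)>y\}\,dy=E\,u(aM).$$

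By (2.6), the maximum risk over $B_n(F,c)$ is at least $E\,u(aD_n)$ for large $n$. This proves (2.4). As $c$ increases, $M$ increases and almost surely equals $|Z|$ eventually, so (2.5) follows by monotone convergence. ∎

### 2.3 *Estimates which attain the bound*

**THEOREM 2.** *Let Assumption 1 hold, let $F$ be in $\mathscr F$, and let $u$ be bounded. If $a=0$, suppose also that $u$ is continuous at zero. Let the estimates $\hat H_{n,v}$ satisfy*

$$\sup\nolimits_{n,F,c}P_G\Big(n^{1/2}\big\|\hat H_{n,v}-H_{n,v}(\cdot,F)-\langle h_F,\hat F_n-F\rangle w_F\big\|>\varepsilon\Big)\to0 \tag{2.9}$$

*for all positive $c$ and $\varepsilon$. Then, for every $c>0$,*

$$\lim_{n\to\infty}\sup\nolimits_{n,F,c}R_n(\hat H_{n,v},G)=R_0(F).$$

**PROOF.** Take any sequence $G_n\in B_n(F,c)$. By (2.9), (2.2) and (2.3), under $G_n$,

$$n^{1/2}\|\hat H_{n,v}-H_{n,v}(\cdot,G_n)\|=n^{1/2}|\langle h_F,\hat F_n-G_n\rangle|\,\|w_F\|+o_P(1)\ \Rightarrow\ a|Z|.$$

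A monotone function has only countably many jumps, so $u$ is almost surely continuous at $a|Z|$. Since $u$ is bounded, $R_n(\hat H_{n,v},G_n)\to R_0(F)$. The sequence $G_n$ was arbitrary. ∎

**COROLLARY.** *Under Assumption 1, the bootstrap estimate $H_{n,v}(\cdot,\hat F_n)$ and the Edgeworth estimate $\tilde H_{n,v}(\cdot,\hat F_n)$ satisfy (2.9) at every $F$ in $\mathscr F$. Both are therefore asymptotically minimax for the losses allowed in Theorem 2.*

**PROOF.** Dvoretzky, Kiefer and Wolfowitz (1956) give a universal constant $C$ such that

$$P_G(n^{1/2}\|\hat F_n-G\|>d)\le Ce^{-2d^2}$$

for all $n$, $G$ and $d>0$. Thus, under any $G$ in $B_n(F,c)$, the empirical d.f. lies in $B_n(F,c+d)$ except with probability at most $Ce^{-2d^2}$. When it does, (2.2) with radius $c+d$ bounds the scaled norm in (2.9) by a nonrandom sequence tending to zero. Let $n\to\infty$ and then $d\to\infty$. ∎

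**REMARKS.**

(a) Inequality (2.7) pairs an upper tail at one parameter value with a lower tail at another. Averaging puts both tails under the same law, at the cost of the factor $1-r/c$ only. The same uniform distribution serves for every $r$, which is why all monotone losses are handled at once.

(b) The proof of Theorem 1 shows that the bound already holds for the error at the single point $x_0$.

(c) The tilts $G_{n,\theta}$ are absolutely continuous with respect to $F$. Hence the proofs also cover Beran's variant in which $\mathscr F$ consists of all d.f.'s on a fixed compact interval and the balls are intersected with $\mathscr F$.

(d) The proviso for $a=0$ cannot be dropped. Let $u$ be the indicator of $(0,\infty)$, so that $R_0(F)=0$. The estimate $H_{n,v}(\cdot,F)+n^{-1}$ satisfies (2.9) at $F$, by (2.3), yet its risk at $F$ equals one.

(e) The constants in the two cases do differ. If $v$ is the $N(0,\tau^2)$ density and $s=s(F)$, then $\|w_F\|$ equals $s\varphi(1)$ in case I and $s^3\varphi(1)/(s^2+\tau^2)$ in case II.

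## 3. The Edgeworth approximation

It remains to prove (2.2). Fix a sequence $G_n\in B_n(F,c)$, and abbreviate

$$s=s(F),\qquad \bar s_n=s_n(G_n),\qquad \beta_n=n^{1/2}\{m_n(G_n)-T_n(G_n)\},\qquad \xi=(x-\beta_n)/\bar s_n.$$

Then $H_n(x,G_n)=J_n(\xi,G_n)$. Parts (b), (c) and (d) of Assumption 1 give

$$n^{1/2}\beta_n\to b(F),\qquad b(G_n)\to b(F),\qquad k(G_n)\to k(F),$$

$$\bar s_n-s_n(F)=-s^2\langle h_F,G_n-F\rangle+o(n^{-1/2})=O(n^{-1/2}).$$

Let $A$ and $B$ be functions such that $A'(x)$, $xA'(x)$ and $B(x)$ are continuous and vanish at infinity. For any continuous $f$ vanishing at infinity, $f((\cdot-\beta)/\gamma)$ depends continuously in sup-norm on $(\beta,\gamma)$ for $\gamma>0$. The mean value theorem, applied first to the shift and then to the scale, therefore gives

$$A(\xi)-A(x/\bar s_n)=-n^{-1/2}s^{-1}b(F)A'(x/s)+o(n^{-1/2}),$$

$$A(x/\bar s_n)-A(x/s_n(F))=\langle h_F,G_n-F\rangle\,xA'(x/s)+o(n^{-1/2}),$$

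uniformly in $x$. It follows that the two functions

$$A(\xi)-n^{-1/2}k(G_n)B(\xi), \tag{3.1}$$

$$A(x/\bar s_n)-n^{-1/2}\{k(G_n)B(x/\bar s_n)+\bar s_n^{-1}b(G_n)A'(x/\bar s_n)\} \tag{3.2}$$

are both equal, uniformly in $x$, to

$$C_n(x)+\langle h_F,G_n-F\rangle\,xA'(x/s)+o(n^{-1/2}), \tag{3.3}$$

where

$$C_n(x)=A(x/s_n(F))-n^{-1/2}\{k(F)B(x/s)+s^{-1}b(F)A'(x/s)\}$$

does not involve $G_n$.

In case I, take $(A,B)=(\Phi_v,t_v)$. By part (a) of Assumption 1, $H_{n,v}(\cdot,G_n)$ differs from (3.1) by $o(n^{-1/2})$ in sup-norm. Also, $\tilde H_{n,v}(\cdot,G_n)$ is exactly (3.2), and $xA'(x/s)=w_F(x)$.

In case II, take $(A,B)=(\Phi,t)$ and convolve (3.1)–(3.3) with $v$. Convolution does not increase the sup-norm, and the same three statements hold for the convolved functions.

In either case, then, $H_{n,v}(\cdot,G_n)$ and $\tilde H_{n,v}(\cdot,G_n)$ both equal

$$C_n^*+\langle h_F,G_n-F\rangle w_F+o(n^{-1/2})$$

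in sup-norm, where $C_n^*$ is $C_n$ in case I and $C_n*v$ in case II. The constant sequence $G_n=F$ shows that $C_n^*=H_{n,v}(\cdot,F)+o(n^{-1/2})$. This proves (2.2). ∎

## REFERENCES

ANDERSON, T. W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. Amer. Math. Soc.* **6** 170–176.

BELL, K. L., STEINBERG, Y., EPHRAIM, Y. and VAN TREES, H. L. (1997). Extended Ziv–Zakai lower bound for vector parameter estimation. *IEEE Trans. Inform. Theory* **43** 624–637.

BELLINI, S. and TARTARA, G. (1974). Bounds on error in signal parameter estimation. *IEEE Trans. Commun.* **22** 340–342.

BERAN, R. (1980). Asymptotic lower bounds for risk in robust estimation. *Ann. Statist.* **8** 1252–1264.

BERAN, R. (1982). Estimated sampling distributions: the bootstrap and competitors. *Ann. Statist.* **10** 212–225.

CHAZAN, D., ZAKAI, M. and ZIV, J. (1975). Improved lower bounds on signal parameter estimation. *IEEE Trans. Inform. Theory* **21** 90–93.

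DVORETZKY, A., KIEFER, J. and WOLFOWITZ, J. (1956). Asymptotic minimax character of the sample distribution function and of the classical multinomial estimator. *Ann. Math. Statist.* **27** 642–669.

EFRON, B. (1979). Bootstrap methods: another look at the jackknife. *Ann. Statist.* **7** 1–26.

GASSIAT, E. and STOLTZ, G. (2024). The van Trees inequality in the spirit of Hájek and Le Cam. *Statist. Sci.* **39** 644–653.

GILL, R. D. and LEVIT, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* **1** 59–79.

HÁJEK, J. (1972). Local asymptotic minimax and admissibility in estimation. *Proc. Sixth Berkeley Symp. Math. Statist. Probab.* **1** 175–194.

JEONG, M., DYTSO, A. and CARDONE, M. (2024). A comprehensive study on Ziv–Zakai lower bounds on the MMSE. arXiv:2404.04366.

KLAASSEN, C. A. J. (1989). Estimators and spread. *Ann. Statist.* **17** 859–867.

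KOTELNIKOV, V. A. (1959). *The Theory of Optimum Noise Immunity.* McGraw-Hill, New York.

MERHAV, N. (2024). Two new families of local asymptotically minimax lower bounds in parameter estimation. arXiv:2409.12491.

TSANG, M. (2023). Ziv–Zakai-type error bounds for general statistical models. arXiv:2306.08660.

VAN DER VAART, A. W. (1998). *Asymptotic Statistics.* Cambridge Univ. Press.

ZIV, J. and ZAKAI, M. (1969). Some lower bounds on signal parameter estimation. *IEEE Trans. Inform. Theory* **15** 386–391.
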